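\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{thm}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{cor}[assumption]{Corollary}
\newtheorem{prop}[assumption]{Proposition}
\newtheorem{aux}{Lemma}
\renewcommand{\theaux}{B.\arabic{aux}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{Bay}}}
\newcommand{\Sm}{\Sigma_{\mathrm{meta}}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Regret Bound for\\ Interactive Graph Convolutional Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
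Interactive Graph Convolutional Filtering (iGCF) serves a new user by running Bayesian linear UCB from a Gaussian prior estimated on earlier users. Its known regret bound rests on a long comparison between two runs of the algorithm, one from the estimated prior and one from the true prior. We give a short, self-contained proof that follows a single run. Along that run, the difference between the two posterior means is controlled in every round by one fixed Gaussian vector. Jensen's inequality and the Cauchy--Schwarz inequality then give the original bound with its original constants, and without its multiplicative penalty for estimating the prior. With enough earlier users, the term involving the exploration time also disappears. We make explicit three conditions that the original theorem inherits from the results it quotes, and show that none of them can be dropped.
\end{abstract}

\begin{keyword}
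interactive collaborative filtering \sep linear bandit \sep meta-learning \sep Bayesian regret
\end{keyword}
\end{frontmatter}

\section{Introduction}
An interactive recommender system learns the taste of a user from the feedback on its own recommendations. A new user has given no feedback, so it is natural to start from what is known about other users. The iGCF method of Zhang, Lian, Xie, Li and Chen \cite{zhang} does this in two phases. It first learns user and item embeddings with a graph model. It then fits a Gaussian prior to the user embeddings, widens its covariance, and recommends items by an upper confidence bound (UCB) rule. The main theorem of that paper \cite[Theorem 4.6]{zhang} bounds the Bayesian regret over $T$ rounds.

The difficulty is that the fitted prior is not the true one, so the confidence intervals of the algorithm need not be valid. The proof in \cite{zhang} handles this through Theorem 1 of Peleg, Pearl and Meir \cite{peleg}, which aligns first the covariances and then the means of two different runs. It then applies the bound of Lu and Van Roy \cite{lu} for a known prior. The alignment is the long part of this chain. It is also proved for algorithms that begin with uniformly random actions, which iGCF does not take.

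We use neither result. We compute both posteriors from the \emph{same} history, so that the data cancel when the two are compared. Our contributions are the following.
\begin{itemize}
\item We prove the regret bound directly (Theorem \ref{thm:main}). The proof quotes only two textbook facts about Gaussian samples.
\item The same proof removes the factor $1+k_1$ from the original bound and needs no assumption on the distribution of the items. With $\tilde{\mathcal O}(d^3)$ earlier users in dimension $d$, it also removes the exploration time (Corollary \ref{cor:notau}).
\item We show that the three conditions we keep, each of which the original proof also requires, cannot be omitted (Proposition \ref{prop:need}).
\end{itemize}

Section \ref{sec:model} gives the model, the original bound and an outline of the proof. Sections \ref{sec:pre} and \ref{sec:online} treat the pretrain phase and the online phase. Section \ref{sec:need} examines the conditions, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:con} concludes. All proofs are in \ref{app:proofs}.

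\section{Model and Proof Overview}\label{sec:model}

\subsection{Notation}
We write $\preceq$ for the positive semidefinite order, $\|x\|_S^2=x^\top Sx$, and $\log$ for the natural logarithm. There are $M\ge2$ earlier users, $N$ items and $T$ rounds. Embeddings lie in $\mathbb R^d$, and the noise variance is $\sigma^2>0$. For $v\geq0$ put
\[
g(v)=\frac{v}{\log(1+v/\sigma^2)},\qquad
W(v)=\sqrt{g(v)\,Td\,\log(1+vT/\sigma^2)},
\]
with $g(0)=\sigma^2$. Both functions are increasing, and $W(v)\ge\sqrt{vT}$.

\subsection{Model}\label{sec:setting}
The graph model enters the regret analysis of \cite{zhang} only through its output, namely the item embeddings and the embeddings $z_1,\dots,z_M$ of the earlier users. Let $\theta$ be the embedding of the new user. In round $t$ the system selects $x_t$ from a nonempty set $\A_t$ of at most $N$ items and observes $r_t=\theta^\top x_t+\xi_t$. The set $\A_t$ may depend on the pretraining output and on the past rounds.

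\begin{assumption}\label{ass}
\begin{enumerate}[label=(\alph*)]
\item Every item satisfies $\|x\|\le a$.
\item The vectors $z_1,\dots,z_M,\theta$ are i.i.d.\ $\N(\mu_*,\Sigma_*)$, where $\|\mu_*\|\le m$ and $0\prec\lo I\preceq\Sigma_*\preceq\hi I$. The $\xi_t$ are i.i.d.\ $\N(0,\sigma^2)$. The pretraining output, the vector $\theta$ and the noise are mutually independent.
\end{enumerate}
\end{assumption}

This is the model analyzed in \cite{zhang}, where the law of the $z_k$ is used in the proof of Lemma 4.5. That paper further assumes that the items are i.i.d.\ truncated Gaussian vectors with covariance at least $\lambda_AI$. For us the items are arbitrary and $\lambda_A$ is any positive number.

\medskip\noindent{\bf The algorithm.}
Let $\mu_0$ be the sample mean of the $z_k$, and let $\Sm$ be their sample covariance with divisor $M-1$. The algorithm starts from the prior $\N(\mu_0,\Sigma_0)$, where
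\[
\Sigma_0=\Sm+\gamma I,\qquad \gamma=32\hi\sqrt{\frac{5d+2\log(dMT/3)}{M}}.
\]
Put $V_t=\sum_{j\le t}x_jx_j^\top$. The posterior $\N(\mu_t,\Sigma_t)$ used in round $t\ge1$ is given by
\begin{equation}\label{eq:post}
\Sigma_t^{-1}=\Sigma_0^{-1}+\sigma^{-2}V_{t-1},\qquad
\Sigma_t^{-1}\mu_t=\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum_{j<t}r_jx_j.
\end{equation}
Let $s_t(x)=\|x\|_{\Sigma_t}$, $\lambda_t=\max_{x\in\A_t}s_t(x)^2$ and $L_t=\log(2|\A_t|/\alpha)$, where $\alpha\in(0,1]$ is the confidence parameter. The item $x_t$ maximizes $\mu_t^\top x+b_t(x)$ over $\A_t$, with ties broken by a fixed rule, where
\[
b_t(x)=\sqrt{2L_t\,g(\lambda_t)\log\bigl(1+s_t(x)^2/\sigma^2\bigr)}.
\]
This is Algorithm 2 of \cite{zhang}. Its Bayesian regret is
\[
\Reg=\E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\A_t}\theta^\top x-\theta^\top x_t,
\]
where the expectation includes the pretraining output.

\begin{definition}
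The exploration time is $\tau=\min\{t:V_t\succeq\frac12\lambda_Ad\,I\}$, with $\min\emptyset=\infty$. We put $\bar\tau=\bigl(\E[\min(\tau,T)^2]\bigr)^{1/2}$.
\end{definition}

\noindent{\bf The original bound.}
Let $B=a\bigl(m+\sqrt{\hi d}\bigr)$ and $\Gamma=4\sqrt{g(\hi)\log(4NT)}$. Theorem 4.6 of \cite{zhang} states that
\begin{equation}\label{eq:orig}
\Reg\le(1+k_1)\left(\Gamma\sqrt{\tfrac12Td\log\bigl(1+\hi T/\sigma^2\bigr)}+B\right)+\frac{c_{bad}}{M\sqrt d}+2B\tau,
\end{equation}
where $k_1$ and $c_{bad}$ are explicit nonnegative quantities whose values our proof does not need. Although $\tau$ is random, \eqref{eq:orig} treats it as a number. We read it as $\bar\tau$. This covers a deterministic $\tau$ and every almost sure upper bound on $\tau$.

The proof in \cite{zhang} also relies on three conditions that its theorem does not restate.
\begin{enumerate}[label=(C\arabic*)]
\item $\alpha=1/(2T)$. This is the tuning for which \cite[Proposition 6]{lu} is proved, and it produces the factor $\log(4NT)$. In \cite{zhang} the letter $\delta$ denotes both $\alpha$ and $1/M$.
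\item $a\le1$. The same proposition assumes this normalization.
\item $2\gamma c_s\le1$, where $c_s=2\sigma^2/(\lo^2\lambda_A)$. Theorem 1 of \cite{peleg}, as quoted in the appendix of \cite{zhang}, has the hypothesis $\delta\le1/c_\delta$. With $\delta=1/M$, one part of that hypothesis reads $2\gamma c_s\tau\le1$, which implies (C3).
\end{enumerate}

\subsection{Overview of the Proof}
\begin{itemize}
\item {\bf Pretrain phase.} Widening makes $\Sigma_0$ larger than $\Sigma_*$, while the loss of precision $\Sigma_*^{-1}-\Sigma_0^{-1}$ stays of order $\gamma$.
\item {\bf Online phase.} The true posterior is then narrower than that of the algorithm, so only the shift between their means can do harm. We compute this shift exactly, bound its cost in one round, and sum over the rounds.
\end{itemize}

\section{Pretrain Phase}\label{sec:pre}
We need one good event, and it depends on $\Sigma_0$ alone. Put $D=\Sigma_*^{-1}-\Sigma_0^{-1}$ and
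\[
\G=\Bigl\{\bigl(1+\tfrac1M\bigr)\Sigma_*\preceq\Sigma_0\ \text{ and }\ D\preceq\frac{3\gamma}{2\lo^2}I\Bigr\}.
\]
The factor $1+1/M$ will pay for the error of the sample mean.

\begin{lemma}\label{lem:event}
The event $\G$ fails with probability at most $1/(2dMT)$.
\end{lemma}

\section{Online Phase}\label{sec:online}

\subsection{Two Posteriors on One History}
Let $\E_t$ denote expectation given the pretraining output and the first $t-1$ rounds. These determine $\A_t$ and $x_t$. Since each action is a function of the past, Bayes' rule shows that the conditional law of $\theta$ is $\N(\mu_{*,t},\Sigma_{*,t})$, defined by \eqref{eq:post} with $(\mu_*,\Sigma_*)$ in place of $(\mu_0,\Sigma_0)$. On $\G$ we have $\Sigma_{*,t}\preceq\Sigma_t$. Define the shift and its normalized size by
\[
h_t=\mu_{*,t}-\mu_t,\qquad\beta_t=\|h_t\|_{\Sigma_t^{-1}}.
\]

\begin{definition}\label{def:reg}
Fix $\rho>0$ with $2\gamma\rho d\le\lo^2$. A round $t\le T$ is regular if $\G$ holds and $\Sigma_t\preceq\rho I$. The set of regular rounds is denoted by $R$.
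\end{definition}

The next lemma replaces the alignment argument. The vector $w$ in it depends neither on the round nor on the actions.

\begin{lemma}\label{lem:shift}
Let $w=\Sigma_0^{-1}(\theta-\mu_0)-\Sigma_*^{-1}(\theta-\mu_*)$. For every $t$ we have $h_t=\Sigma_t\,\E_t[w]$, and
\[
\E\bigl[\one_{t\in R}\,\beta_t^2\bigr]\le1,\qquad
\E\bigl[\one_{t\in R}\,e^{\beta_t^2/2}\bigr]\le2.
\]
\end{lemma}

\subsection{The Cost of One Recommendation}
The shift biases the estimate of the chosen item, and it makes the upper confidence bounds more likely to fail. Each effect contributes one term.

\begin{lemma}\label{lem:round}
On $\G$ we have $\E_t[\Delta_t]\le b_t(x_t)+\beta_ts_t(x_t)+\frac12\sqrt{\alpha\lambda_t}\,e^{\beta_t^2/2}$.
\end{lemma}

\subsection{Regret Analysis}
\noindent{\bf Regular rounds.} Summing Lemma \ref{lem:round} and applying Lemma \ref{lem:shift} gives the following.

\begin{lemma}\label{lem:sum}
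Under {\rm(C1)}, $\ \E\sum_{t\in R}\Delta_t\le\sqrt{8\log(4NT)}\,W(a^2\rho)$.
\end{lemma}

\noindent{\bf Regret upper bound.} Under (C3), the precision gained in the first $\tau$ rounds exceeds the loss $D$. On $\G$, all later rounds are therefore regular for some $\rho\le\hi$.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, {\rm(C1)} and {\rm(C3)},
\[
\Reg\le\sqrt{8\log(4NT)}\,W(a^2\hi)+\frac{B}{dM}+2B\bar\tau.
\]
If {\rm(C2)} also holds, then
\[
\Reg\le\Gamma\sqrt{\tfrac12Td\log\bigl(1+\hi T/\sigma^2\bigr)}+B+2B\bar\tau.
\]
Thus \eqref{eq:orig} holds, even with $k_1$ and $c_{bad}$ replaced by zero.
\end{thm}

A finer study of $\tau$ was left open in \cite{zhang}. For large $M$, a different choice of $\rho$ avoids $\tau$ altogether.

\begin{cor}\label{cor:notau}
Suppose that Assumption \ref{ass} and {\rm(C1)} hold, and that $M\ge2^{14}(\hi/\lo)^4d^2\bigl(5d+2\log(dMT/3)\bigr)$. Then
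\[
\Reg\le\sqrt{8\log(4NT)}\,W(2a^2\hi)+\frac{B}{dM}.
\]
\end{cor}

\section{Necessity of the Conditions}\label{sec:need}
The following result is not used in the proof of Theorem \ref{thm:main}. It shows that stating (C1)--(C3) corrects an omission in the original statement.

\begin{prop}\label{prop:need}
The bound \eqref{eq:orig} can fail if {\rm(C1)} is replaced by $\alpha=1/M$, if {\rm(C2)} is dropped, or if {\rm(C3)} is dropped. In each case it fails on an instance that satisfies the other two conditions, has i.i.d.\ truncated Gaussian items as in \cite{zhang}, and has $M\ge5d+2\log(dMT/3)$.
\end{prop}

The third example uses candidate sets that depend on past rewards. We do not know whether (C3) can be dropped for special rules, such as offering every item not yet recommended.

\section{Related Work}\label{sec:related}

\subsection{Bayesian Bandits with a Known Prior}
The splitting of the regret around an upper confidence bound in Lemma \ref{lem:round} follows Russo and Van Roy \cite{russo}. The determinant sum and the use of the monotonicity of $g$ in Lemma \ref{lem:sum} are standard; see Srinivas et al.\ \cite{srinivas} and Lu and Van Roy \cite{lu}. The bonus $b_t$ comes from \cite{lu}.

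\subsection{Learned and Misspecified Priors}
Prior widening and mean alignment are due to Bastani, Simchi-Levi and Zhu \cite{bastani}. Peleg et al.\ \cite{peleg} added covariance alignment, and theirs is the closest earlier analysis. It compares a whole class of algorithms with their counterparts that know the prior. Our argument is specific to UCB and does not recover that comparison, which \eqref{eq:orig} does not require.

Changing measure to handle a wrong prior is an established idea. Russo and Van Roy \cite[Section 3.1]{russo} pay the supremum of the ratio of the two prior densities, which under (C3) can be exponential in $d$. We change measure only between two translates of one Gaussian. Huang et al.\ \cite{huang} study Bayesian UCB with approximate posteriors. For Gaussian processes, Wang, Kim and Kaelbling \cite{wkk} estimate the prior from offline tasks. H.~Wang \cite{hwang} treats estimated covariance parameters, and also bounds the discrepancy between the fitted and the true posterior means.

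Hamidi and Bayati \cite{hamidi} showed that a mismatched prior can give linear Thompson sampling linear regret in high dimension. Our third example adapts their construction to iGCF.

\section{Conclusion}\label{sec:con}
The regret bound of iGCF follows from one identity for two posteriors on the same history, together with the usual analysis of UCB. No second run of the algorithm and no forced exploration are needed. The resulting bound is at least as strong as the original, and it does not involve the exploration time once there are enough earlier users.

\appendix
\section{Proof of Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:event}}
Put $\varepsilon=\gamma/(32\hi)$, so that $M\varepsilon^2=5d+2\log(dMT/3)\ge4d$. If $\varepsilon\ge1$, then $\Sigma_0\succeq\gamma I\succeq2\Sigma_*$ and $D\preceq\Sigma_*^{-1}\preceq\gamma\lo^{-2}I$, so $\G$ always holds.

Let $\varepsilon<1$, so that $M>4d$. Apply Lemmas \ref{aux:sample} and \ref{aux:sing} with $n=M-1$ and $u=\varepsilon\sqrt M$. Since $\sqrt d\le u/2$, we have $\eta\le3\varepsilon$ and $2\eta+\eta^2\le15\varepsilon$. Hence $\|\Sm-\Sigma_*\|_{\mathrm{op}}\le15\hi\varepsilon\le\gamma/2$, except with probability at most
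\[
2e^{-u^2/2}=\frac{6e^{-5d/2}}{dMT}\le\frac1{2dMT}.
\]
When this estimate holds, $\Sigma_*+\frac\gamma2I\preceq\Sigma_0\preceq\Sigma_*+cI$ with $c=3\gamma/2$. The lower bound gives the first condition in $\G$, because $\gamma/2=16\hi\varepsilon\ge\hi/M$. The upper bound gives the second:
\[
D\preceq\Sigma_*^{-1}-(\Sigma_*+cI)^{-1}=c\,\Sigma_*^{-1}(\Sigma_*+cI)^{-1}\preceq c\lo^{-2}I.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:shift}}
The data terms in \eqref{eq:post} are the same for the two posteriors. They cancel on subtraction, leaving
\[
\Sigma_t^{-1}(\theta-\mu_t)-\Sigma_{*,t}^{-1}(\theta-\mu_{*,t})=w.
\]
Applying $\E_t$ gives $\Sigma_t^{-1}h_t=\E_t[w]$. In a regular round, therefore, $\beta_t^2=\|\E_t[w]\|_{\Sigma_t}^2\le\rho\|\E_t[w]\|^2$. By the conditional Jensen inequality, it suffices to show that
\begin{equation}\label{eq:w}
\E\bigl[\one_\G\,\rho\|w\|^2\bigr]\le1,\qquad\E\bigl[\one_\G\,e^{\rho\|w\|^2/2}\bigr]\le2.
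\end{equation}

Write $w=-D(\theta-\mu_*)-\Sigma_0^{-1}(\mu_0-\mu_*)$ and condition on $\Sigma_0$, assuming that $\G$ holds. By Lemma \ref{aux:sample}, $w$ is a centered Gaussian vector with covariance
\[
D\Sigma_*D+\tfrac1M\Sigma_0^{-1}\Sigma_*\Sigma_0^{-1}
=\Sigma_*^{-1}-2\Sigma_0^{-1}+\bigl(1+\tfrac1M\bigr)\Sigma_0^{-1}\Sigma_*\Sigma_0^{-1}\preceq D.
\]
So $\rho\|w\|^2$ has the law of $\sum_j\kappa_jZ_j^2$, where the $Z_j$ are independent standard normal variables, $\kappa_j\ge0$, and
\[
\sum_j\kappa_j\le\rho\operatorname{tr}D\le\frac{3\gamma\rho d}{2\lo^2}\le\frac34.
\]
This gives the first bound in \eqref{eq:w}. The second follows from
\[
\E\exp\Bigl(\tfrac12\sum_j\kappa_jZ_j^2\Bigr)=\prod_j(1-\kappa_j)^{-1/2}\le\Bigl(1-\sum_j\kappa_j\Bigr)^{-1/2}\le2.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:round}}
Fix the history and define the convex function $f(y)=\max_{x\in\A_t}\bigl(x^\top y-b_t(x)\bigr)_+$. By the choice of $x_t$, every $x\in\A_t$ satisfies
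\[
\theta^\top x\le\mu_t^\top x+b_t(x)+f(\theta-\mu_t)\le\mu_t^\top x_t+b_t(x_t)+f(\theta-\mu_t).
\]
Hence $\E_t[\Delta_t]\le b_t(x_t)-h_t^\top x_t+\E_tf(\theta-\mu_t)$, and $|h_t^\top x_t|\le\beta_ts_t(x_t)$.

It remains to bound the last term. Let $Y\sim\N(0,\Sigma_t)$. Since $\Sigma_{*,t}\preceq\Sigma_t$, the vector $Y+h_t$ has the law of $\theta-\mu_t$ plus an independent centered Gaussian vector. Jensen's inequality, the Gaussian density ratio and the Cauchy--Schwarz inequality give, in turn,
\[
\E_tf(\theta-\mu_t)\le\E f(Y+h_t)
=\E\Bigl[f(Y)\,e^{h_t^\top\Sigma_t^{-1}Y-\beta_t^2/2}\Bigr]
\le e^{\beta_t^2/2}\sqrt{\E[f(Y)^2]}.
\]
Because $g$ is increasing, $b_t(x)\ge\sqrt{2L_t}\,s_t(x)$. For a standard normal $Z$ with density $\varphi$ and any $c\ge0$, we have $\E[(Z-c)_+^2]=\int_0^\infty y^2\varphi(y+c)\,dy\le\frac12e^{-c^2/2}$. Therefore
\[
\E[f(Y)^2]\le\sum_{x\in\A_t}s_t(x)^2\,\E\Bigl[\bigl(Z-\sqrt{2L_t}\bigr)_+^2\Bigr]\le\tfrac12|\A_t|\lambda_te^{-L_t}=\frac{\alpha\lambda_t}4.\tag*{$\square$}
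\]

\subsection{Proof of Lemma \ref{lem:sum}}
There is no regret if $N=1$, so let $N\ge2$. Put $v=a^2\rho$, $L=\log(4NT)$ and $\ell_t=\log(1+s_t(x_t)^2/\sigma^2)$. Since $\Sigma_t$ decreases, $R$ is empty or has the form $\{t_0,\dots,T\}$. The rank-one determinant formula gives $\ell_t=\log\det\Sigma_{t+1}^{-1}-\log\det\Sigma_t^{-1}$, so
\[
\sum_{t\in R}\ell_t=\log\det\Bigl(I+\sigma^{-2}\sum_{t\in R}\Sigma_{t_0}^{1/2}x_tx_t^\top\Sigma_{t_0}^{1/2}\Bigr)\le d\log(1+vT/\sigma^2).
\]
For $t\in R$ we have $\lambda_t\le v$. Hence $s_t(x_t)^2\le g(v)\ell_t$ and $b_t(x_t)^2\le2Lg(v)\ell_t$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\in R}\bigl(b_t(x_t)+\beta_ts_t(x_t)\bigr)\le W(v)\Bigl(\sqrt{2L}+\Bigl(\frac1T\sum_{t\in R}\beta_t^2\Bigr)^{1/2}\Bigr).
\]
Whether $t\in R$ is known before round $t$. Lemmas \ref{lem:round} and \ref{lem:shift} and Jensen's inequality thus give
\[
\E\sum_{t\in R}\Delta_t\le\bigl(\sqrt{2L}+1\bigr)W(v)+T\sqrt{\alpha v}.
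\]
Finally, $T\sqrt{\alpha v}\le\sqrt{vT}\le W(v)$ and $2\le\sqrt{2\log8}\le\sqrt{2L}$. The right side is therefore at most $\sqrt{8L}\,W(v)$.\qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:notau}}
Put $\rho_0=2\sigma^2/(\lambda_Ad)$. Condition (C3) says that $2\gamma\rho_0d\le\lo^2$, so we may take $\rho=\min(\rho_0,\hi)$ in Definition \ref{def:reg}. If $\G$ holds and $t>\tau$, then
\[
\sigma^{-2}V_{t-1}\succeq\rho_0^{-1}I\succeq2\gamma\lo^{-2}I\succeq D.
\]
By \eqref{eq:post}, both $\Sigma_t^{-1}\succeq\rho_0^{-1}I$ and $\Sigma_t^{-1}\succeq\Sigma_0^{-1}+D=\Sigma_*^{-1}\succeq\hi^{-1}I$. So round $t$ is regular.

At most $\min(\tau,T)+T\one_{\G^c}$ rounds are therefore not regular, and each costs at most $2a\|\theta\|$. We have $a^2\E\|\theta\|^2\le B^2$, and $\G$ is independent of $\theta$. The Cauchy--Schwarz inequality and Lemma \ref{lem:event} give
\[
\E\sum_{t\notin R}\Delta_t\le2B\bar\tau+2BT\,\mathbb P(\G^c)\le2B\bar\tau+\frac B{dM}.
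\]
Adding Lemma \ref{lem:sum} proves the first bound. If $a\le1$, then $W(a^2\hi)\le W(\hi)$, and the second bound follows from the identity
\[
\sqrt{8\log(4NT)}\,W(\hi)=\Gamma\sqrt{\tfrac12Td\log(1+\hi T/\sigma^2)}.
\]

The hypothesis of the corollary says that $4\gamma\hi d\le\lo^2$, so there we may take $\rho=2\hi$. On $\G$ we have $\Sigma_0^{-1}=\Sigma_*^{-1}-D\succeq(1-\frac38)\hi^{-1}I\succeq\rho^{-1}I$. Every round is then regular, and the term $2B\bar\tau$ does not arise.\qed

\subsection{Proof of Proposition \ref{prop:need}}
By their definitions in \cite{zhang}, $\sqrt M\,k_1$ and $c_{bad}$ are bounded by a fixed polynomial in $d$, $a$, $m$, $\sigma$, $\hi$, $1/\lo$, $1/\lambda_A$, $\bar\tau$ and $\log(MT)$. In all three examples the items are independent of the users.

\medskip\noindent{\bf The choice $\alpha=1/M$.}
Take $d=a=\sigma=\Sigma_*=\lo=\hi=1$ and $\mu_*=m=0$. In every round offer the same two items $y,y'$, drawn independently from $\N(0,1)$ truncated to $[-1,1]$. Fix $T$. Choose $\lambda_A$ so small that $\min(y^2,y'^2)\ge\lambda_A/2$ with probability at least $1-T^{-2}$. Then $\bar\tau\le2$.

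Let $M\to\infty$. Condition (C3) eventually holds, and the right side of \eqref{eq:orig} has upper limit at most $\sqrt{8\log(8T)}\,W(1)+5=\mathcal O(\sqrt T\log T)$. The quantities $\mu_t$ and $\Sigma_t^{\pm1}$ stay bounded in probability, while $L_t\to\infty$. So with probability tending to one, the item of larger modulus is chosen in every round. That item is independent of $\theta$, and hence $\Reg\to\frac12T\,\E|\theta|\,\E|y-y'|$. This violates \eqref{eq:orig} for large $T$.

\medskip\noindent{\bf Large $a$.}
In the same example take $\alpha=1/(2T)$, and multiply the items, $\sigma$ and $\sqrt{\lambda_A}$ by $a$. Since $W(1)\le T$ for every $\sigma$, the right side of \eqref{eq:orig} has upper limit at most $T\sqrt{8\log(8T)}+5a$ as $M\to\infty$.

Condition on the pretraining output, and let $0<u\le t^{-1/2}$. The parameters $\theta=u$ and $\theta=-u$ have different best items. By the chain rule, the relative entropy between the two laws of the first $t-1$ rounds is at most $2u^2(t-1)\le2$. By Lemma \ref{aux:bh}, the two probabilities of choosing the worse item in round $t$ sum to at least $e^{-2}/2$. Thus
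\[
\E\Delta_t\ge\tfrac12e^{-2}\,\E|y-y'|\int_0^{t^{-1/2}}u\varphi(u)\,du\ge\frac{ca}t
\]
for an absolute constant $c>0$, and $\Reg\ge ca\log T$. To violate \eqref{eq:orig}, choose $T$ with $c\log T>6$, then $a>T\sqrt{8\log(8T)}$, and then $M$ large.

\medskip\noindent{\bf Dropping (C3).}
Let $d\to\infty$, and let $e_1,\dots,e_d$ be the standard basis. Take
\begin{gather*}
a=\sigma=m=1,\quad\mu_*=e_1,\quad\Sigma_*=d^{-2}I,\quad\lo=\lambda_A=d^{-2},\quad\hi=d,\\
M=d^2,\quad T=\lceil e^{\sqrt d}\rceil,\quad N=T^{4d},\quad\alpha=1/(2T),\quad\zeta=T^{-2}.
\end{gather*}
Draw the items from $\N(0,I)$ truncated to the unit ball. This law has density at least $e^{-1/2}$ times the uniform density, so its covariance exceeds $\lambda_AI$ for large $d$. It also gives mass at least $e^{-1/2}(\zeta/4)^d$ to each ball of radius $\zeta/2$ centered in the unit ball. Take a union bound over a $\zeta/2$-net of size at most $(6/\zeta)^d$. For large $d$, with probability at least $1-T^{-2}$, every point of the unit ball is then within $\zeta$ of an item.

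In round $j\le d$, offer only the item closest to $e_j$. On the event above, $V_d=I+o(1)$ in operator norm and $\tau=d$. Hence $\bar\tau\le d+1$, and the right side of \eqref{eq:orig} is at most $d^{\mathcal O(1)}\sqrt T=o(T)$.

Put $r=(r_1,\dots,r_d)^\top$ and $r'=r-r_1e_1$. In each later round offer two items: the item $y$ closest to $(e_1-r'/\|r'\|)/\sqrt2$ and the item $y'$ closest to $0$. With probability tending to one,
\[
\|\theta-e_1\|=o(1),\quad\|\mu_0\|\le2,\quad\|r'\|\sim\sqrt d,\quad r_1=o(\sqrt d),\quad\max_{t\le T}|\xi_t|\le T.
\]
Also $\Sigma_0^{-1}\preceq\gamma^{-1}I$ and $\gamma\to\infty$.

Suppose that $t>d$ and that only $y'$ has been chosen since round $d$. Since $\|y'\|\le T^{-2}$, \eqref{eq:post} gives $\Sigma_t^{-1}=I+o(1)$ and $\|\Sigma_t^{-1}\mu_t-r\|=\mathcal O(1)$, uniformly in $t$. So $\mu_t^\top y\sim-\sqrt{d/2}$, while $b_t(y)\le\sqrt{2\lambda_t\log(8T)}=\mathcal O(d^{1/4})$. The index of $y'$ is at least $-\zeta\|\mu_t\|=-o(1)$, so $y'$ is chosen again. By induction it is chosen in every round after $d$. But $\theta^\top(y-y')=1/\sqrt2+o(1)$. Thus $\Reg\ge(1/\sqrt2-o(1))T$, which violates \eqref{eq:orig}.\qed

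\section{Auxiliary Lemmas}
The first two facts are used for Theorem \ref{thm:main}. The third is used only for Proposition \ref{prop:need}.

\begin{aux}[Gaussian samples; Theorem 3.3.2 in \cite{anderson}]\label{aux:sample}
For $M\ge2$ independent $\N(\mu_*,\Sigma_*)$ vectors, the sample mean has law $\N(\mu_*,\Sigma_*/M)$ and is independent of the sample covariance $\Sm$. Moreover, $\Sm$ has the law of $\Sigma_*^{1/2}X^\top X\Sigma_*^{1/2}/(M-1)$, where $X$ is an $(M-1)\times d$ matrix of independent standard normal entries.
\end{aux}

\begin{aux}[Gaussian matrices; Corollary 5.35 in \cite{vershynin}]\label{aux:sing}
Let $X$ be an $n\times d$ matrix of independent standard normal entries, with $n\ge d$. Let $u\ge0$ and $\eta=(\sqrt d+u)/\sqrt n$. With probability at least $1-2e^{-u^2/2}$, all singular values of $X/\sqrt n$ lie in $[1-\eta,1+\eta]$. In that case $\|X^\top X/n-I\|_{\mathrm{op}}\le2\eta+\eta^2$.
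\end{aux}

\begin{aux}[Bretagnolle--Huber inequality; Theorem 14.2 in \cite{ls}]\label{aux:bh}
For probability measures $P,Q$ on the same space and any event $A$, we have $P(A)+Q(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$.
\end{aux}

\end{document}
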